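\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hop}{\operatorname{hop}}

\title{Approximating the Riemannian Metric from Point Clouds by Counting Edges in a Graph of Degree Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geodesic distances on a point cloud are usually computed as shortest paths in a weighted graph, and the standard guarantees require the number of neighbors to grow as the sample is refined. We show that neither weights nor growing degrees are needed.
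Let $\MM$ be a smooth, complete, connected Riemannian manifold of dimension $d\ge2$, and let $\tau$ be a $1$-Lipschitz function that bounds its curvature scale and its injectivity radius from below. Every quasi-uniform sample of resolution $h\le\inf\tau/C$ is the vertex set of a graph of maximum degree three in which $h$ times the number of edges of a shortest path differs from the geodesic distance by at most $Ch+C\int_\gamma(h/\tau)^{1+\alpha}$. Here $\gamma$ is a minimizing geodesic, $\alpha=\alpha(d)>0$, and $C$ depends only on $d$ and the quasi-uniformity constant.
On a closed manifold the error is therefore $O(h)$ for small $h$, with a constant that does not depend on the manifold. This order is optimal among local graphs of bounded degree, even weighted ones. For closed $C^2$ submanifolds of Euclidean space, the graph can be chosen from the point cloud and a priori bounds alone. The result is an existence theorem, and its constants are very large.
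\end{abstract}

\section{Introduction}

Data that lie near a low-dimensional manifold are usually given as a bare point cloud, and much of their analysis starts by estimating the intrinsic distances between the points. Since Isomap \cite{TSL}, the standard estimate is the length of a shortest path in a graph that joins nearby samples. The error bounds for this estimate \cite{BSLT,AL} require a connection radius much larger than the sampling resolution $h$, and hence unbounded degrees. The reason is familiar from lattices. A fixed set of neighbors offers finitely many directions, so shortest paths zigzag and their relative error does not tend to zero.

Other methods give up the graph. Fast marching \cite{KS} solves the eikonal equation on a triangulated surface with first order accuracy. Sober, Ravier and Daubechies \cite{SRD} reconstruct a $C^k$ manifold by the moving least-squares method of \cite{SL}, and bound the relative error of its geodesic distances by $O(h^{k-1})$. Optimal rates for reconstruction methods were then found in \cite{AC,ABL}. The distances of the reconstructed manifold still have to be computed, however. In \cite{SRD} this is done by resampling it and running Dijkstra's algorithm, which brings the original question back: how well can a sparse graph on a sample represent a Riemannian metric?

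Rescaled so that $h=1$, first order accuracy means a bounded additive error, and in this form the question was raised by Burago and Ivanov \cite{BI}. They obtained a bounded error for Gromov hyperbolic spaces of bounded geometry, and for the Euclidean plane with real edge weights. They asked which other manifolds can be approximated, and mentioned $\RR^3$ and spheres of growing radius as test cases. The version with unit edges goes back to Erd\H{o}s and to Pach, Pollack and Spencer \cite{PPS}. For the plane, the recent constructions of Pach and Tardos \cite{PT} (unit edges) and of Cai et al.\ \cite{CCD} (weights on the square grid) have error bounds that grow with the distance, while Benjamini \cite{Ben} obtains a bounded error for the distances from two fixed sources. The planar construction of \cite{BI} rests on translation invariance and on finely tuned real weights. Neither is available for an unweighted graph on a curved manifold.

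The main result of this paper (Theorem \ref{thm:main}) treats curved manifolds with unweighted graphs. On a closed manifold whose curvature scale and injectivity radius are at least $\tau$, it gives a graph $G$ of maximum degree three on any quasi-uniform sample of resolution $h\le\tau/C$, such that
\[
-Ch\;\le\; h\cdot\hop_G(p_1,p_2)-\rho(p_1,p_2)\;\le\; Ch+C(h/\tau)^{1+\alpha}\rho(p_1,p_2).
\]
Here $\rho$ is the geodesic distance and $\hop_G$ is the number of edges of a shortest path. Thus a breadth-first search, in linear time, finds the distances from a sample to all the others with first order accuracy, in every dimension and across the cut locus. No derivative of the curvature enters the constants, so the result applies to $C^2$ submanifolds, the lowest smoothness considered in \cite{SRD}. Since $\alpha>0$, the geometry affects only a term of higher order in $h$. The scale $\tau$ may also vary from point to point, which lets us treat polyhedral surfaces and manifolds with conical ends.

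The proof starts from a hierarchy of long geodesic edges that is accurate but far too dense, and thins it out one scale at a time. Geodesics that cross at a small angle are made to share a stretch around the crossing, while each keeps its length. A path can now switch from one geodesic to another, but a switch is a turn, and the length wasted in the turn pays for the errors made at earlier scales. By using crossings of many sizes we share almost all of the length. This saves enough to record one digit of the weights in the vertices at each scale, so that in the end the weights are integers.

Several ingredients are borrowed. Hierarchies of highways appear in \cite{CCD}. Gluing graphs by expensive edges, and the reduction to degree three, are in \cite{BI}. Our cells have the parabolic shape of wave packets \cite{CF}. The use of random shifts and the local lemma at successive scales to control congestion follows the scheme of Leighton, Maggs and Rao \cite{LMR}.

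The contribution is theoretical. The graph is not a nearest-neighbor graph, it need not be planar, and we make no claim about the cost of constructing it.

\section{Definitions, Assumptions and the Approximation}\label{sec:prelim}

We first state the assumptions on the manifold and the sample. We then introduce the local coordinates and the directed networks used in the proof, and end with the main result.

\subsection{The Manifold and the Sample}\label{sec:sampling}

\begin{definition}[quasi-uniform sample set]
A subset $R$ of a metric space is quasi-uniform with resolution $h$ and constant $c_{\rm qu}\ge1$ if every point of the space is within $c_{\rm qu}h$ of $R$, and distinct points of $R$ are at least $h/c_{\rm qu}$ apart.
\end{definition}

Up to the value of the constant, this is the sampling condition of \cite{SRD}.

\subsubsection*{Sampling Assumptions}
\begin{enumerate}
\item $\MM$ is a smooth, complete, connected Riemannian manifold without boundary, of dimension $d\ge2$, with distance $\rho$.
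\item $\tau:\MM\to(0,\infty)$ is $1$-Lipschitz. At each $x$, the sectional curvatures are at most $\tau(x)^{-2}$ in absolute value and the injectivity radius is at least $\tau(x)$.
\item $R\subset\MM$ is quasi-uniform with resolution $h$ and constant $c_{\rm qu}$.
\end{enumerate}
Throughout, $m=d-1$.

\subsection{Tubes, Boxes and Cells}\label{sec:tubes}

For a unit tangent vector $v$, let $\gamma_v$ be the geodesic with initial velocity $v$. We identify its normal spaces with $\RR^m$ by parallel transport, and call
\[
\Phi_v(t,y)=\exp_{\gamma_v(t)}(y)
\]
the \emph{chart of $v$}. A \emph{tube} is the image of $\{|t|\le T,\ |y|\le Y\}$. The following standard estimate is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:tube}
There is $c=c(d)>0$ with the following property. Let $v$ be based at $x$, put $\tau=\tau(x)$, and let $0<Y\le T\le c\tau$. Then $\Phi_v$ embeds $\{|t|\le T,\ |y|\le Y\}$, and on this set it distorts lengths and distances by a factor $1+O(Y^2/\tau^2)$. Along a curve of length $O(T)$ in the tube, the coordinates of a parallel unit field vary by $O(TY/\tau^2)$.
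\end{lemma}

A \emph{scale} is a pair $(S,\eps)$, consisting of a length $S$ and a much smaller accuracy $\eps$. It has a width and an angle,
\[
r=\sqrt{\eps S},\qquad \theta=\sqrt{\eps/S},\qquad\text{so that}\qquad r^2/S=r\theta=S\theta^2=\eps .
\]
The \emph{box} $\BB_v(T,Y,\Theta)$ consists of the unit vectors based in the tube $\{|t|\le T,|y|\le Y\}$ whose angle with the $t$-axis, in the chart of $v$, is at most $\Theta$. A multiple of a box is obtained by multiplying all three parameters. The \emph{cell} of $v$ is $\BB_v(S,r,\theta)$.

\paragraph{Euclidean computations.}
Fix $M$, and let $S/\tau$ and $\theta$ tend to zero. By Lemma \ref{lem:tube}, in a tube with $T=MS$ and $Y=Mr$, distances are Euclidean up to $o(\eps)$ and parallel transport is translation up to $o(\theta)$. A geodesic at an angle of at most $M\theta$ with the axis agrees with the straight line having the same initial data up to $o(\eps)$ along the tube, $o(r)$ across it, and $o(\theta)$ in direction.

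Every local computation below takes place in one such tube, and the bounds on $S/\tau$ and $\theta$ are chosen after $M$ and all other parameters. We therefore do these computations in Euclidean terms. In particular, the following facts hold for boxes whose parameters are within fixed factors of $(S,r,\theta)$.
\begin{itemize}
\item[(B1)] The Liouville measure of $\BB_v(T,Y,\Theta)$ is comparable to $TY^m\Theta^m$. If $T\Theta\le Y$ and two boxes with these parameters meet, each lies in a $C(d)$-multiple of the other.
\item[(B2)] A \emph{$\delta$-net} over a subset of $\MM$ is a maximal family of unit vectors based in it for which the $\delta$-multiples of the cells are disjoint. By (B1), every unit vector based in the subset has a net vector in the $C\delta$-multiple of its cell. Also, the number of net vectors in the $M$-multiple of a cell is bounded in terms of $d$, $M$ and $\delta$.
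\end{itemize}

\subsection{Networks}

Consider a weighted graph whose vertices have positions in $\MM$, not necessarily distinct. The \emph{deficit} of a path is the distance between its ends minus its weight. By the triangle inequality, the deficit of a concatenation is at most the sum of the deficits. This gives the gluing principle of \cite[Remark 3.9]{BI}, for directed and for undirected paths.

\begin{lemma}\label{lem:toll}
If all paths have deficit at most $E\ge0$, this remains true after adding vertices, and edges of deficit at most $-E$.
\end{lemma}
\begin{proof}
A path with $n$ new edges consists of these edges and of $n+1$ old or trivial paths.
\end{proof}

An ordered pair of unit vectors $v,v'$, based at $x,x'$, is \emph{aligned} at the scale $(S,\eps)$ if $S\le\rho(x,x')\le2S$ and the minimizing geodesic from $x$ to $x'$ makes angles of at most $\theta$ with $v$ and $v'$ at its two ends. The integer $A=A(d)$ in the next definition is fixed in Section \ref{sec:compress}.

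\begin{definition}[network]
A network of scale $(S,\eps)$ is a finite directed multigraph with edge weights $w(e)\in\eps\ZZ$, in which each node $u$ carries a unit vector $v_u$ based at a point $x_u$, such that:
\begin{itemize}
\item[\rm(N1)] the vectors at the two ends of each edge are aligned;
\item[\rm(N2)] each directed path has deficit at most $A\eps$, and each edge has deficit at least $-2A\eps$.
\end{itemize}
An edge \emph{starts} in a cell if the vector of its initial node lies there. The \emph{load} is the largest number of edges that start in one cell.
\end{definition}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
There are $\alpha=\alpha(d)\in(0,1)$ and $C=C(d,c_{\rm qu})$ with the following property. Let the Sampling Assumptions of Section \ref{sec:sampling} hold, and let $\tau\ge Ch$ everywhere. Then there is a graph $G$ with vertex set $R$ and maximum degree three such that, for all $p_1,p_2\in R$ and every minimizing geodesic $\gamma$ between them,
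\begin{equation}\label{eq:main}
-Ch\;\le\; h\cdot\hop_G(p_1,p_2)-\rho(p_1,p_2)\;\le\; Ch+C\int_\gamma\Big(\frac h\tau\Big)^{1+\alpha}ds .
\end{equation}
\end{theorem}

The left inequality shows that $G$ is local: its edges join samples at distance at most $(C+1)h$. The theorem is proved in Section \ref{sec:proof}. Its consequences, and the optimality of the term $Ch$, are the subject of Section \ref{sec:cons}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Passing from One Scale to the Next}\label{sec:compress}

The core of the proof replaces a network by one with shorter edges, coarser weights and half the load, without lengthening the paths that we care about.

\begin{proposition}\label{prop:compress}
There are $A$, $\Lambda>16$ and $\Delta_0$, depending only on $d$, such that for every $\Delta$ the following holds when $N$ and $\Gamma$ are large enough in terms of $d$ and $\Delta$.

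Let $\NN$ be a network of scale $(S,\eps)$ with $S\ge\Gamma\eps$, whose nodes lie in $\{\tau\ge\Gamma S\}$, whose degrees are at most $\Delta$, and whose load is at most $N$. Let some of its nodes be declared \emph{pinned}, at most $\Delta$ in any cell. Then there is a network $\NN'$ of scale $(S',\eps')=(S/\Lambda,16\eps)$ such that:
\begin{enumerate}
\item The load of $\NN'$ is at most $N/2$, and its nodes lie within $3S$ of those of $\NN$.
\item Each node of $\NN$ has $16$ copies in $\NN'$, of the same degree. The copies of a pinned node carry the vector of that node. All other nodes have degree at most $\Delta_0$.
\item For every directed path of $\NN$ between two pinned nodes, $\NN'$ has a directed path of no greater weight from a copy of the first to a copy of the second.
\end{enumerate}
\end{proposition}

The proof occupies this subsection. We choose, in this order and each large in terms of $d$ and its predecessors,
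\[
K,\qquad \kappa\in\ZZ,\qquad A\in\ZZ,\qquad\text{an odd } q\ge\max(4A+1,K\kappa),\qquad J,\qquad\Lambda,
\]
where $(1-1/q)^J\le1/\kappa$. In this subsection $C$ and $O(\cdot)$ depend on $d$ but on \emph{none of these parameters}. The symbol $C_*$ may depend on them and on $\Delta$, but not on $N$ or $\Gamma$. We write $r',\theta'$ for the width and angle of the new scale, $\BB'_v$ for its cells, and $[t]$ for the largest multiple of $\eps$ not exceeding $t$. The chart of an edge of $\NN$ is the chart of the initial velocity of its geodesic.

\medskip\noindent\textbf{Step 1 - scattering the nodes}\\
For each unpinned node $u$, choose $(g_u,y_u)$ independently and uniformly with $|g_u|\le S/10$ and $|y_u|\le r$. For pinned nodes put $g_u=0$ and $y_u=0$. Move $u$ to $\hat x_u=\Phi_{v_u}(g_u,y_u)$ and give it the unit vector in the $t$-direction of this chart. An edge $e=uu'$ becomes the minimizing unit-speed geodesic $\gamma_e:[0,\lambda_e]\to\MM$ from $\hat x_u$ to $\hat x_{u'}$. We call it a \emph{wire}, and give it the weight
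\[
\hat w(e)=w(e)+[g_{u'}]-[g_u].
\]

In the chart of $e$, by (N1), each end moves by $g+O(\eps)$ along the axis and by $O(r)$ across it. Hence moving the initial end, the final end or both changes the length of $e$ by $-g_u$, $g_{u'}$ or $g_{u'}-g_u$, up to $O(\eps)$. For a path with at least two edges, apply the triangle inequality through the \emph{old} positions of its second and its next-to-last node, and use (N2) on the three parts. As $A$ is large, we obtain
\begin{equation}\label{eq:scatter}
|\hat w(e)-\lambda_e|\le3A\eps,\qquad\text{and directed paths of wires have deficit at most }4A\eps .
\end{equation}

\medskip\noindent\textbf{Step 2 - windows and zones}\\
An edge, or its wire, is \emph{free} if neither end is pinned. On a free wire, the intervals $[iS/\kappa,(i+1)S/\kappa]$, $i\ge1$, contained in $[0,\lambda_e-S/\kappa]$ are the \emph{windows} of generation $1$. For $j=1,\dots,J$, cut each window of generation $j$ into $q$ equal parts. The middle part is its \emph{zone}, and the other parts are windows of generation $j+1$. Put
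\[
s_j=\frac{S}{\kappa q^j},\qquad \theta_j=\sqrt{\frac{K\eps}{s_j}},\qquad f_j=\frac1q\Big(1-\frac1q\Big)^{j-1}.
\]
Zones of generation $j$ have length $s_j$ and fill the fraction $f_j$ of each first-generation window, and $1-1/\kappa\le\sum_{j\le J}f_j\le1$. The essential property of this pattern is:
\begin{equation}\label{eq:window}
\text{a window of generation $j$ overlaps no zone of generation $\le j$ except its own.}
\end{equation}

Let $Z$ be a zone of generation $j$ on $\gamma_e$, with midpoint $t_Z$, and let $z_Z=\dot\gamma_e(t_Z)$. Choose a \emph{tilt} uniformly in the ball of radius $\kappa\theta_j$ in $\RR^m$. The tilts are drawn independently, one for each edge and each interval that could be a zone on it. Let $c_Z$ be the unit vector obtained from $z_Z$ by adding the tilt to its slope $dy/dt$ in the chart of $e$. The \emph{trunk} of $Z$ is the segment
\[
\gamma_{c_Z}(t),\qquad |t|\le s_j/2-s_j/\kappa .
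\]

\medskip\noindent\textbf{Step 3 - sharing trunks}\\
Put $F_j(c)=\BB_c(S',r',r'/s_j)$. Among the zones of generation $j$, choose a maximal family of \emph{leaders} whose boxes $F_j(c_Z)$ are disjoint. Assign every zone of this generation to a leader whose box meets its own. If the leader has the vector $c$, then $c_Z\in CF_j(c)$ by (B1). Thus, in the chart of $c$, the midpoint of $Z$ has coordinates
\begin{equation}\label{eq:mid}
(a_Z,O(r')),\qquad a_Z=O(S'),
\end{equation}
and $z_Z$ has slope $O(\kappa\theta_j)$.

Two zones with the same leader \emph{conflict} if their vectors $z_Z$ make an angle smaller than $\theta_j$ in this chart. Color the zones of each leader with as few colors as possible, so that conflicting zones differ in color. Each color class receives its own copy of the leader's trunk. For every zone in the class, delete the interior of the zone from its wire. Then add two geodesic \emph{ramps}, one from the start of the zone to the start of this trunk, and one from the end of the trunk to the end of the zone. The trunk together with its ramps is a \emph{star}. A star serves at most $C\kappa^m$ zones, since their directions are $\theta_j$-separated.

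The wire $\gamma_e$, with its zones replaced in this way, is the \emph{route} of $e$. Wires that are not free are their own routes.

\medskip\noindent\textbf{Step 4 - the weights}\\
We put a clock on each route, and define the weight of a piece of the route as the increment of the clock. At $\gamma_e(t)$ the clock reads $[t]$, except that at the final node it reads $\hat w(e)$. At the point $\gamma_c(t)$ of the trunk that replaces $Z$ it reads $[t]+[t_Z-a_Z]$. On a ramp it is interpolated linearly and then rounded down to $\eps\ZZ$. All routes through a trunk give its pieces the same weights, and the route of $e$ has total weight exactly $\hat w(e)$.

By \eqref{eq:mid}, a ramp advances by $s_j/\kappa\pm a_Z+O(\kappa^2s_j\theta_j^2)$ along the axis of $c$ and by $O(\kappa s_j\theta_j)$ across it. So it has slope $O(\kappa^2\theta_j)$, and its length differs from its weight by $O(K\kappa^3\eps)$. We take $A$ so large that length and weight differ by at most $A\eps/3$ on every piece of a ramp or a trunk. A directed path inside one star then has deficit at most $A\eps$. Note that $A$ does not depend on $q$.

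\medskip\noindent\textbf{Step 5 - subdividing and carrying a digit}\\
All trunks, ramps and remaining pieces of wires have length at least $s_J/(2\kappa)\ge S'$. Subdivide them into edges with lengths in $[S',2S']$, and give each new node the direction of one of its edges. At any node the directions differ by $O(\kappa^2\theta_J)$, which is less than $\theta'$ because $\Lambda$ is large. So (N1) holds at the new scale.

Finally, replace each node $u$ by copies $(u,i)$, $0\le i<16$, with the same vector. An edge $uu'$ of weight $w$ gives, for each $i$, an edge
\[
(u,i)\longrightarrow(u',i'),\qquad i'\equiv i+w/\eps \pmod{16},\qquad\text{of weight } w+(i-i')\eps\in\eps'\ZZ .
\]
This is $\NN'$. A directed path and any of its lifts differ in weight by less than $16\eps$, and the lift starting at $i=0$ is not heavier than the path. Since $g_u=0$ at pinned nodes, assertions 2 and 3 hold, with $\Delta_0=C\kappa^m$. The statement about positions is clear. It remains to verify (N2) and to bound the load.

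\paragraph{Switching does not pay.}
A directed path \emph{switches} if it enters a star from one zone and leaves it through another.

\begin{lemma}\label{lem:switch}
Let $Z_1\ne Z_2$ be zones of generation $j$ served by the same star, on the wires $\gamma_1,\gamma_2$. Let $T$ be $s_j/2$ or $qs_j/2$. The path that follows the first route from $\gamma_1(t_{Z_1}-T)$ to the trunk, and then the second route to $\gamma_2(t_{Z_2}+T)$, has deficit at most $-4(T/s_j)\eps$.
\end{lemma}
\begin{proof}
Put $a=a_{Z_2}-a_{Z_1}$. Both ends of the path lie outside the interiors of zones, so by Step 4 its weight is $2T+a+O(\eps)$.

In the chart of the leader, the vector between the two ends is $T(z_{Z_1}+z_{Z_2})+\xi$, where $\xi=(a,O(r'))$ joins the two midpoints. The zones do not conflict, so the first summand has length at most $2T\cos(\theta_j/2)\le2T-T\theta_j^2/5$. Its length is at least $T$ and its slope is $O(\kappa\theta_j)$. Adding $\xi$ therefore changes the length by
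\[
a+O\big(S'\kappa^2\theta_j^2+r'\kappa\theta_j+r'^2/T\big),
\]
and the error term is at most $\eps$ when $\Lambda$ is large. Hence the deficit is at most $C\eps-(T/s_j)K\eps/5$. Since $T/s_j\ge1/2$, the claim follows for large $K$.
\end{proof}

\begin{lemma}\label{lem:deficit}
For every outcome of the random choices, $\NN'$ satisfies \emph{(N2)}.
\end{lemma}
\begin{proof}
Consider a directed path before the nodes are copied in Step 5. If it starts or ends inside a star, remove these two parts, whose deficits total at most $2A\eps$. From the rest, cut out the passage through every star at which the path switches. By Lemma \ref{lem:switch} with $T=s_j/2$, each passage has deficit at most $-2\eps$.

The remaining pieces follow routes, and we call them \emph{runs}. Their ends lie on wires, and their weights are those that they would have along the wires. A run is \emph{long} if it contains a node of $\NN$, and \emph{short} otherwise. A short run has deficit at most $\eps$. A long run consists of the end of a wire, a path of whole wires and the beginning of a wire. By \eqref{eq:scatter} its deficit is at most $(3A+1)\eps+4A\eps+\eps\le8A\eps$.

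Between two consecutive long runs there is at least one switch. Choose one of the largest generation $j$, from $Z_1$ to $Z_2$ say. If the preceding run is long, it passes through the initial node of the wire of $Z_1$. If it is short, it begins at the end of an earlier zone of generation at most $j$ on that wire. In either case, using \eqref{eq:window}, the run covers the part of the window of $Z_1$ that precedes $Z_1$. Likewise, the next run covers the part of the window of $Z_2$ that follows $Z_2$. Transfer these two parts from the runs to the passage. No part is transferred twice, because windows contain no nodes of $\NN$. The shortened runs obey the same bounds as before. By Lemma \ref{lem:switch} with $T=qs_j/2$, the enlarged passage has deficit at most $-2q\eps\le-8A\eps-2\eps$.

Thus the passages compensate $\eps$ for every run but one, and a further $8A\eps$ for every long run but one. The whole path has deficit at most $2A\eps+8A\eps+\eps\le11A\eps$. Its lifts have deficit at most $11A\eps+16\eps\le A\eps'$.

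Finally, by \eqref{eq:scatter} and Step 4, the weight of an edge of $\NN'$ exceeds its length by at most $(3A+17)\eps\le2A\eps'$.
\end{proof}

\paragraph{The load decreases.}
Little of each route lies outside the trunks, and few copies of each trunk are needed. The next lemma makes both statements hold in every cell at once.

\begin{lemma}\label{lem:load}
For some outcome of the random choices, $\NN'$ has load at most $N/2$.
\end{lemma}
\begin{proof}
The \emph{ideal route} of a free edge $e$ is the curve obtained when each zone uses its own trunk instead of its leader's. It depends only on the variables of the two nodes of $e$ and on the tilts of $e$. By Step 3, corresponding points of the ideal and the actual route differ by $O(S')$ along the axis of $e$ and by $O(r')$ across it. Both routes stay within $Cr$ of this axis, since $\kappa s_j\theta_j=r\sqrt{K\kappa/q^j}\le r$.

Fix a large $C_1=C_1(d)$ and define two kinds of counts.
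\begin{itemize}
\item $X(v)$ is the number of free edges whose ideal route has, outside its trunks, a tangent vector in $C_1\BB'_v$.
\item For $z\in\BB_c(S,r,2\theta')$, $X_j(c,z)$ is the number of free edges with a zone $Z$ of generation $j$ such that $c_Z\in C_1F_j(c)$ and, in the chart of $c$, the angle between $z_Z$ and $z$ is at most $C_1\theta_j$.
\end{itemize}

\emph{Expectations.} Let $\theta\le\Theta\le C\theta'$. At most
\begin{equation}\label{eq:cand}
CN(\Theta/\theta)^m
\end{equation}
edges have a wire that can pass within $Cr$ of a given point with a direction within $\Theta$ of a given one. Indeed, take $C(\Theta/\theta)^m$ directions at the point that are $\theta$-dense in this range. Each of the edges starts in the $C$-multiple of the cell of one of these directions, and such a multiple is covered by $C$ cells.

For $X(v)$ we use \eqref{eq:cand} with $\Theta=C\theta'$. Let $e=uu'$ be one of these edges. In its chart, the base points of $C_1\BB'_v$ lie in a fixed set $\{|t-t_0|\le CS',\ |y-y_0|\le Cr'\}$. If $e$ is counted, two things happen.

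First, $t_0-g_u$ is within $CS'$ of a time of the wire that is not covered by a trunk. Such times are within $2S/\kappa$ of an end of the wire, or belong to a fixed set of period $S/\kappa$ and density at most $3/\kappa$, whose components are longer than $S'$. This confines $(g_u,g_{u'})$ to an event of probability at most $C/\kappa$.

Second, the $y$-coordinate of the ideal route near $t_0$ is within $Cr'$ of $y_0$. Condition on $g_u$, $g_{u'}$ and the tilts. Up to an error $O(r')$, this coordinate is a fixed convex combination of orthogonal images of $y_u$ and $y_{u'}$, plus a fixed vector. (There are at most two such vectors, according to whether the last window is present.) One of the two coefficients is at least $1/2$, so the conditional probability is at most $C(r'/r)^m$. As $r'\theta'=16r\theta$,
\begin{equation}\label{eq:EX}
\mathbb E X(v)\le CN\Big(\frac{\theta'}{\theta}\Big)^m\frac1\kappa\Big(\frac{r'}r\Big)^m\le\frac{CN}{\kappa}=:\mu .
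\end{equation}

For $X_j(c,z)$ we use \eqref{eq:cand} with $\Theta=C\theta_j$. The midpoints of the zones of generation $j$ belong to a set of period $S/\kappa$ with $f_j/s_j$ points per unit length. Hence $g_u$ brings one of them within $CS'$ of the required $t$-coordinate with probability at most $Cf_jS'/s_j$. Given this, its $y$-coordinate is correct with probability at most $C(r'/r)^m$, as above. Given the node variables, its tilt gives the correct direction with probability at most $C(r'/(s_j\kappa\theta_j))^m$. Multiplying, and using $r'^2/(r\theta)=16S'$, we get
\begin{equation}\label{eq:EXj}
\mathbb E X_j(c,z)\le\frac{CNf_j}{\kappa^m}\Big(\frac{S'}{s_j}\Big)^{m+1}=:\mu_j .
\end{equation}

\emph{A good outcome.} Let $v,c,z$ range over a $\delta$-net of scale $(S,\eps)$ over the $10S$-neighborhood of the nodes, where $\delta$ is a small multiple of $1/\Lambda$. Consider the finitely many bad events $X(v)>2\mu$ and $X_j(c,z)>2\mu_j$.

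Each count is a sum of indicators of edges, and the indicators of two edges without a common node are independent. So its variance is at most $2\Delta$ times its mean. Since $\mu,\mu_j\ge N/C_*$, Chebyshev's inequality bounds the probability of each bad event by $C_*/N$. Two counts involve a common random variable only if their net vectors lie in the $C_*$-multiple of one cell. By (B2), each bad event is therefore mutually independent of all but $C_*$ of the others.

The local lemma \cite{EL} states that finitely many events, each of probability at most $p$ and mutually independent of all but $M\ge1$ others, can be avoided simultaneously if $4pM\le1$. It applies when $N$ is large. Fix an outcome with no bad event.

\emph{Counting edges.} Take any new cell $\BB'_v$, and count the edges that start in it before the nodes are copied. Each route, and each trunk, contributes at most $C$ of them. The routes that are not free contribute at most $C_*$ in total. By (B2) we may replace $v$ by a net vector, the difference being absorbed by $C_1$. So the free routes contribute at most $C\mu$ edges outside the trunks.

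In the same way, a zone of generation $j$ and all the zones in conflict with it are counted by a single $X_j(c,z)$. They lie on different wires, since their midpoints are $O(S')$ apart. Greedy coloring shows that each leader needs at most $2\mu_j$ colors.

Suppose that an edge of the trunk of a leader with vector $c$ starts in $\BB'_v$. Then, for some integer $|i|\le s_j/S'$, the geodesic flow for the time $iS'$ maps $F_j(c)$ into $C\BB'_v$. For a fixed $i$ these images are disjoint, and the flow preserves the Liouville measure. By (B1), and since $\theta'=r'/S'$, there are at most $C(s_j/S')^m$ of them. So at most $C(s_j/S')^{m+1}$ leaders of generation $j$ contribute, and the number of trunk edges is at most
\[
C\sum_{j\le J}\Big(\frac{s_j}{S'}\Big)^{m+1}\mu_j\le\frac{CN}{\kappa^m}\sum_{j\le J}f_j\le\frac{CN}\kappa .
\]
Copying the nodes multiplies all these numbers by $16$. The load of $\NN'$ is thus at most $CN/\kappa+C_*$. This is at most $N/2$ if $\kappa\ge4C$ and $N$ is large.
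\end{proof}

This completes the proof of Proposition \ref{prop:compress}.

\subsection{Assembling the Scales}\label{sec:assemble}

From now on $C$ may depend on all the parameters above, which in the end depend only on $d$. Fix a compact set $\Omega\subset\MM$. For $\ell\ge0$ put
\[
S_\ell=\Gamma\Lambda^\ell,\qquad \eps_\ell=16^{-\ell}=(S_\ell/S_0)^{-\alpha},\qquad \alpha=\frac{\log16}{\log\Lambda}.
\]
In this subsection we assume that $\tau\ge2\Gamma S_0$ everywhere. The \emph{ports} of level $\ell$ are the vectors of a $\delta$-net $P_\ell$ of scale $(S_\ell,\eps_\ell)$ over $\Omega\cap\{\tau\ge\Gamma S_\ell\}$, where $\delta$ is a small multiple of $1/\Lambda$. Only finitely many $P_\ell$ are nonempty.

We define networks $\NN_\ell$ of scale $(S_\ell,\eps_\ell)$ from the top down, starting with the empty network. To obtain $\NN_\ell$, apply Proposition \ref{prop:compress} to $\NN_{\ell+1}$ with the ports $P_{\ell+1}$ pinned, and add the ports $P_\ell$ as new nodes. Then, among the ports $P_\ell$ and all copies of the ports $P_{\ell+1}$, join each pair that is aligned at the scale $(S_\ell,\eps_\ell)$ by an edge. Its weight is its length plus $A\eps_\ell$, rounded up to $\eps_\ell\ZZ$.

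By Lemma \ref{lem:toll}, (N2) is preserved. By (B2), the number of ports in a cell, and the degrees and the load contributed by the added edges, are bounded in terms of $d$ and $\Lambda$. A node receives added edges at no more than two levels. We may therefore fix $\Delta\ge\Delta_0$ that bounds all degrees and the number of ports in a cell. We then fix $N$ so large that the added load is at most $N/2$, and finally we fix $\Gamma\ge3A$. The nodes of $\NN_\ell$ lie in $\{\tau\ge\Gamma S_\ell\}$, because $(\Gamma-3)S_{\ell+1}\ge\Gamma S_\ell$. So the hypotheses of the proposition hold at every level.

The last network $\NN_0$ has positive integer weights bounded by $C$. After its isolated nodes are discarded, it has at most $C$ nodes in any unit ball.

\begin{lemma}\label{lem:upper}
Let $\gamma:[0,\lambda]\to\Omega$ be a unit-speed geodesic with $\lambda\ge2S_0$. Then $\NN_0$ has a directed path whose ends are within $3S_0$ of those of $\gamma$, and whose weight is at most $\lambda+C+C\int_\gamma\tau^{-1-\alpha}ds$.
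\end{lemma}
\begin{proof}
The function
\[
\sigma(t)=\min\Big\{\frac{\tau(\gamma(t))}{2\Gamma},\ S_0+\frac t{10},\ S_0+\frac{\lambda-t}{10}\Big\}
\]
is $\frac1{10}$-Lipschitz and at least $S_0$. Put $t_0=0$. Given $t_i$, let $\ell_i$ be the largest level with $S_{\ell_i}\le\sigma(t_i)$, and put $t_{i+1}=t_i+\frac32S_{\ell_i}$, as long as this is at most $\lambda$. During one step $\sigma$ changes by at most $15\%$. Hence consecutive levels differ by at most one, the last time is within $2S_0$ of $\lambda$, and the first and last steps have level $0$.

At each $t_i$, choose by (B2) a port $p_i$ close to $\dot\gamma(t_i)$, whose level is the larger of the levels of the adjacent steps. Since $\delta\Lambda$ is small, $p_i$ lies in the $\frac1{100}$-multiple of the cell of $\dot\gamma(t_i)$ at both of these levels. So $p_i,p_{i+1}$ are aligned at level $\ell_i$. Let $t_i'$ be $t_i$ plus the $t$-coordinate of $p_i$ in the chart of $\dot\gamma(t_i)$. The edges added for the pair $p_i,p_{i+1}$ have a common weight
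\[
w_i\le t'_{i+1}-t'_i+(A+2)\eps_{\ell_i}.
\]

A maximal block of consecutive steps of level at least $\ell$ begins and ends at ports of $P_\ell$. We claim that $\NN_\ell$ joins these two ports by a directed path whose weight is at most the sum of the $w_i$ over the block. Indeed, the block consists of steps of level $\ell$ and of maximal blocks of level at least $\ell+1$. By downward induction and assertion 3 of the proposition, the latter are realized in $\NN_\ell$ between copies of their end ports. The edges of level $\ell$ were attached to all the copies, so the pieces fit together.

For $\ell=0$ this gives a path of weight at most $\lambda+C+C\sum_i\eps_{\ell_i}$. On $[t_i,t_{i+1}]$ we have $\sigma\le2\Lambda S_{\ell_i}$, and therefore
\[
\sum_i\eps_{\ell_i}\le C\int_0^\lambda\sigma^{-1-\alpha}dt\le C+C\int_\gamma\tau^{-1-\alpha}ds .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:undirected}
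Every path in $\NN_0$ has deficit at most $A$, even if the directions of the edges are ignored.
\end{lemma}
\begin{proof}
Call two consecutive edges a reversal if both enter, or both leave, their common node. If their lengths are $\lambda_1,\lambda_2\in[S_0,2S_0]$, then by (N1) their other ends are at distance at most $|\lambda_1-\lambda_2|+C(d)\sqrt{S_0}\le\lambda_1+\lambda_2-S_0$. So a reversal has deficit at most $2A-S_0\le-A$. Cut out the first reversal of the path, then the first one in what follows it, and so on. If $n$ reversals are cut out, there remain $n+1$ pieces. Each is a directed path or the reverse of one, and has deficit at most $A$.
\end{proof}

\subsection{From the Network to a Graph on the Sample}

Let $Q$ be a large integer, to be chosen in terms of $d$ and $c_{\rm qu}$. Since \eqref{eq:main} is invariant under scaling, we may assume that $h=1/Q$. With a large constant in the hypothesis $\tau\ge Ch$, we then have $\tau\ge2\Gamma S_0$.

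\paragraph{A connected graph.}
Let $V$ be a maximal $1$-separated subset of $\MM$. Add its points to the undirected graph $\NN_0$, and join every two vertices at distance at most $3$ by a new edge of weight $A+3$. Call the result $H$, and its path metric $d_H$. The degrees and weights of $H$, and the number of its vertices in a unit ball, are bounded in terms of $d$. Vertices at distance at most $3S_0$ are joined through $V$ by a path of weight at most $C$. Lemmas \ref{lem:toll}, \ref{lem:upper} and \ref{lem:undirected} give
\begin{equation}\label{eq:H}
-A\le d_H(u,u')-\rho(x_u,x_{u'})\le C+C\int_\gamma\tau^{-1-\alpha}ds .
\end{equation}
The right inequality holds for every minimizing geodesic $\gamma\subset\Omega$ whose ends are within distance $2$ of $x_u$ and $x_{u'}$.

\paragraph{Unit edges and degree three.}
Let $2^b$ bound the degrees of $H$. At each vertex $u$, take one complete binary tree of depth $b$ for each incident edge. For every two trees at $u$, join a leaf of one to a leaf of the other, using no leaf twice. Any two roots at $u$ are then at distance exactly $2b+1$ in this structure, and every tree keeps an unused leaf. Replace each edge of $H$, of weight $w$, by a path of $Qw-(2b+1)$ unit edges between its two roots.

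The resulting graph $G_0$ has maximum degree three. Attribute each of its vertices to the vertex of $H$ that it comes from, or to an end of the edge that it comes from. Traversing an edge of weight $w$ and then passing through a vertex takes exactly $Qw$ steps. Hence $\hop_{G_0}/Q$ differs from $d_H$, evaluated at the corresponding vertices, by at most $C$.

\paragraph{Placing the vertices on the sample.}
Assign each vertex of $G_0$ to a point of $V$ within distance $1$ of its vertex of $H$. Each $x\in V$ receives at most $CQ$ vertices. The open balls $B(x,1/2)$, $x\in V$, are disjoint, and by volume comparison each contains at least $(Q/c_{\rm qu})^d/C$ samples. Since $d\ge2$, we can fix $Q$ so large that the vertices assigned to $x$ can be mapped injectively to samples in $B(x,1/2)$.

Assign each unused sample to a point $x\in V$ within distance $1$. The number of samples assigned to $x$ is bounded in terms of $d$ and $c_{\rm qu}$. Arrange them in a path, and hang it from an unused leaf at $x$. This gives a graph $G_\Omega$ on $R$ of maximum degree three. By \eqref{eq:H}, it satisfies the left inequality of \eqref{eq:main} for all pairs, and the right inequality whenever $\gamma\subset\Omega$. The constants do not depend on $\Omega$.

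If $\MM$ is closed, take $\Omega=\MM$. Otherwise, let $\Omega$ run through closed balls that exhaust $\MM$. The edges of $G_\Omega$ have uniformly bounded length and $R$ is locally finite. So, along a subsequence, the graphs stabilize on every bounded set. Both inequalities concern paths of bounded length between fixed samples, and so they pass to the limit graph. This proves Theorem \ref{thm:main}.\qed

\section{Consequences and Optimality}\label{sec:cons}

In this section $d\ge2$, and $C$ depends only on $d$ and $c_{\rm qu}$.

\subsection{Closed Manifolds and Point Clouds}

Taking $\tau$ constant in Theorem \ref{thm:main} gives the following.

\begin{corollary}\label{cor:closed}
Let the Sampling Assumptions hold with $\MM$ closed and $\tau$ constant. If $h\le\tau/C$ and $(h/\tau)^\alpha\operatorname{diam}\MM\le\tau$, then some graph on $R$ of maximum degree three satisfies $|h\cdot\hop_G-\rho|\le Ch$ for all pairs of samples.
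\end{corollary}

In the setting of \cite{SRD} the manifold is unknown. The next statement shows that a single graph serves all the manifolds that are consistent with the data.

\begin{corollary}\label{cor:cloud}
Let $R\subset\RR^D$ be finite and let $h\le\tau/C$. Let $\mathfrak M$ be the family of closed, connected, $d$-dimensional $C^2$ submanifolds of reach at least $\tau$ in which $R$ is quasi-uniform, for the Euclidean distance, with resolution $h$ and constant $c_{\rm qu}$. There is one graph $G$ on $R$, of maximum degree three, such that for all $\MM\in\mathfrak M$ and all $p_1,p_2\in R$,
\[
|h\cdot\hop_G(p_1,p_2)-\rho_\MM(p_1,p_2)|\le Ch+C(h/\tau)^{1+\alpha}\rho_\MM(p_1,p_2).
\]
\end{corollary}
\begin{proof}
We use the following facts about a closed submanifold of reach at least $\tau$. Two of its points satisfy $\operatorname{dist}(p'-p,T_p\MM)\le|p'-p|^2/(2\tau)$. The nearest-point projection is $\tau/(\tau-s)$-Lipschitz on its $s$-neighborhood. A sufficiently $C^2$-small deformation has reach at least $\tau/2$ \cite[Theorems 4.18, 4.8(8) and 4.19]{Fed}. If it is smooth, its sectional curvatures are at most $2/\tau^2$ in absolute value by the Gauss equation, and its injectivity radius is at least $\pi\tau$ \cite{AB}.

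Choose any $\hat\MM\in\mathfrak M$, and deform it to a smooth submanifold of reach at least $\tau/2$, so slightly that its geodesic distances change by less than $h$. At the scale $h$, geodesic and Euclidean distances agree within a factor of two. So Theorem \ref{thm:main} applies to the deformed sample, with the constant function $\tau/3$, and gives a graph with the required property for $\hat\MM$.

It remains to show that $\rho_\MM=(1+O(h^2/\tau^2))\rho_{\hat\MM}$ on $R$ for every $\MM\in\mathfrak M$. This is due to Arias-Castro and Chau \cite{AC}, and we include an argument to track the constant. Fix $p\in R$, and let $\beta$ be the norm of the orthogonal projection from $T_p\MM$ to the normal space of $\hat\MM$ at $p$. Put $s=10c_{\rm qu}h$. For each unit $v\in T_p\MM$ there is a sample $p'$ with $|(p'-p)/s-v|\le1/5$. The vector $(p'-p)/s$ is within $Ch/\tau$ of both tangent spaces. Hence $\beta\le\beta/5+Ch/\tau$, that is, $\beta\le Ch/\tau$.

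Every point of $\MM$ is within $c_{\rm qu}h$ of a sample, so $\MM$ lies within $Ch^2/\tau$ of $\hat\MM$. The projection from $\MM$ to $\hat\MM$ is thus $(1+Ch^2/\tau^2)$-Lipschitz, and it fixes $R$. Exchanging the two manifolds completes the proof.
\end{proof}

\subsection{Conical Ends and Conical Points}

The exponent $1+\alpha$ in \eqref{eq:main} exceeds $1$, so the errors made at different scales have a finite sum.

\begin{corollary}\label{cor:cones}
Let $\MM$ be one of the following:
\begin{itemize}
\item[\rm(a)] a smooth, complete, connected Riemannian manifold on which Sampling Assumption 2 holds with $\tau(x)=c(1+\rho(o,x))$, for some point $o$ and some $c\in(0,1]$;
\item[\rm(b)] a closed, connected polyhedral surface, that is, a flat surface with finitely many conical points.
\end{itemize}
Then there is $C'=C'(\MM,c_{\rm qu})$ such that every quasi-uniform sample of resolution $h\le1/C'$ carries a graph of maximum degree three with $|h\cdot\hop_G-\rho|\le C'h$ for all pairs of samples.
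\end{corollary}
\begin{proof}
A minimizing geodesic spends a length of at most $2s$ in a ball of radius $s$. Summing over dyadic annuli, we get for every point $o$ and every $s_0>0$
\begin{equation}\label{eq:annuli}
\int_\gamma\big(s_0+\rho(o,\cdot)\big)^{-1-\alpha}ds\le Cs_0^{-\alpha}.
\end{equation}
With Theorem \ref{thm:main}, this proves (a).

In (b), we may assume by Corollary \ref{cor:closed} that the set $\Sigma$ of conical points is nonempty. Near each of them the metric is $ds^2+\beta^2s^2d\phi^2$. Replace the constant $\beta$ by $\chi(s/s_0)$, where $\chi$ is a fixed smooth positive function equal to $1$ near $0$ and to $\beta$ on $[1,\infty)$. The new metric is smooth, and it is bi-Lipschitz to the old one uniformly in $s_0$. In either metric a shortest path spends a length of at most $2s_0$ in each modified disc, so distances change by $O(s_0)$.

The smoothed cones are rescaled copies of finitely many fixed surfaces. Hence Sampling Assumption 2 holds with $\tau=c(s_0+\operatorname{dist}(\cdot,\Sigma))$, where $c$ is independent of $s_0$. Take $s_0$ to be a large multiple of $h$, and apply Theorem \ref{thm:main} and \eqref{eq:annuli}.
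\end{proof}

In the terminology of \cite{BI}, the manifolds in (a) are approximable by uniform graphs, and even by graphs whose edges all have the same length. The flat case is obtained from Theorem \ref{thm:main} with $R=\ZZ^d$, $h=1$ and $\tau(x)=C+|x|$.

\subsection{The First Order Cannot Be Improved}

\begin{proposition}
For every $\Delta\ge1$ there is $c=c(d,c_{\rm qu},\Delta)>0$ with the following property. Let the Sampling Assumptions hold, with $h\le c\tau(p)$ for some $p\in R$. Let $G$ be any graph on $R$ with positive real weights and degrees at most $\Delta$, whose edges join samples at distance at most $\Delta h$. Then its path metric $d_G$ differs from $\rho$ by at least $ch$ on some pair of samples.
\end{proposition}
\begin{proof}
A great circle cannot be covered by $\Delta$ caps of radius $1/\Delta$. So some unit vector $v$ at $p$ makes an angle of at least $1/\Delta$ with the directions to all the neighbors of $p$. Let $p''$ be a sample within $c_{\rm qu}h$ of $\exp_p(Mhv)$. If $M$ is large and $h/\tau(p)$ is then small enough, the law of cosines in normal coordinates gives, for every neighbor $p'$ of $p$,
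\[
\rho(p,p')+\rho(p',p'')-\rho(p,p'')\ge\frac{h}{2c_{\rm qu}}\Big(1-\cos\frac1\Delta\Big).
\]
We may assume that $d_G(p,p'')$ is finite. Then $d_G(p,p'')=d_G(p,p')+d_G(p',p'')$ for some neighbor $p'$. So one of these three distances is in error by at least a third of the right-hand side above.
\end{proof}

\appendix
\section{Thin Tubes Are Almost Flat}\label{app}

We prove Lemma \ref{lem:tube} here, to make clear that no derivative of the curvature is used. On the ball $B(x,\tau/2)$, the curvature tensor is $O(\tau^{-2})$ and the injectivity radius is at least $\tau/2$. We work on the set $U=\{|t|\le c_0\tau,\ |y|\le c_0\tau\}$, with $c_0=c_0(d)$ small, and take $c$ much smaller than $c_0$.

Let $E$ be the orthonormal frame obtained by parallel transport, first along $\gamma_v$ and then along the radial geodesics $s\mapsto\Phi_v(t,sy)$, $0\le s\le1$. The vector $d\Phi_v(a,b)$ is the value at $s=1$ of the Jacobi field along the radial geodesic with initial value $a\dot\gamma_v(t)$ and initial derivative $b$. In the frame $E$, the coefficient of the Jacobi equation is $O(|y|^2/\tau^2)$. Therefore
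\begin{equation}\label{eq:dPhi}
d\Phi_v=I+O(|y|^2/\tau^2)\qquad\text{in the frame }E .
\end{equation}
This proves the statement about lengths.

The covariant derivative of $E$ vanishes on the axis, and its radial derivative is given by the curvature tensor. Hence it is $O(|y|/\tau^2)$. Along a curve of length $O(T)$ in the tube, a parallel unit field thus has components in $E$ that vary by $O(TY/\tau^2)$. By \eqref{eq:dPhi}, and since $Y\le T$, the same holds for its coordinates in the chart.

These estimates show that, in normal coordinates at $x$, the differential of $\Phi_v$ is $I+O(c_0^2)$ on the convex set $U$. So $\Phi_v$ is an embedding on $U$, and its image contains the ball $B(x,c_0\tau/2)$.

Finally, the minimizing geodesic between two points of the tube has length $O(T)$, and so it stays in $\Phi_v(U)$. Let $Y_1=O(T)$ be the maximum of $|y|$ along it. Its velocity is parallel, so in the chart it deviates from its chord by $O(T^2Y_1/\tau^2)\le Y_1/2$. Thus $Y_1\le2Y$. Applying \eqref{eq:dPhi} to the geodesic and to the chord gives the statement about distances.\qed

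\end{document}
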